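\documentclass[11pt, letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\HAP}{H_k^{AP}}

\title{Arithmetic Progression Hypergraphs: \\ Differences in Colorability, Expansion, and Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitzenmacher introduced random hypergraphs whose edges are $k$-term
arithmetic progressions modulo a prime $n$. He conjectured that they have
the standard 2-colorability threshold, and asked whether their structure
can affect computational complexity. We disprove the conjecture for all
large $k$: these hypergraphs remain 2-colorable with $k^{k/250}n$ edges,
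while the standard threshold is below $2^kn$.

We then find their small-set expansion. With $n^{2-\gamma}$ edges,
$0<\gamma\le1$, and after a vanishing fraction of the edges is deleted,
small sets cover essentially at least $k-\sum_{j\ge0}\max(0,1-j\gamma)$
vertices per edge. This is optimal whenever $k\ge1/\gamma+3/2$. The proof
adapts Castelnuovo's bound on the genus of a curve. As a consequence, for
every $k\ge3$, the number of random $k$-XOR equations on progressions that
constant-degree sum-of-squares needs in order to certify that a constant
fraction must fail has exponent exactly $2-1/(k-1)$. The standard exponent
is $k/2$.
\end{abstract}

\section{Introduction}

\subsection{Arithmetic Progression Problems}

Double hashing replaces $k$ independent hash values by a progression
$a,a+d,\ldots,a+(k-1)d$ modulo $n$. The replacement costs essentially
nothing for Bloom filters \cite{KM}, balanced allocations \cite{M14}, and
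cuckoo hashing \cite{Leconte,MPW}. Mitzenmacher \cite{M17} proposed
studying the object common to these results, the random arithmetic
progression (AP) hypergraph. He showed that for $k=3$ the second moment
calculations of Achlioptas and Moore \cite{AM} carry over to it, and he
conjectured that its 2-colorability threshold is the standard one for
every $k$. He also asked how the model differs from the standard one, and
in particular whether the progressions can have a significant effect on
algorithms or complexity.

We show that the 2-colorability conjecture fails for all large $k$, by a
superexponential factor. For the second question, we give a formula for
the expansion of random AP hypergraphs. It agrees with the standard
expansion up to $n^{3/2}$ edges and departs from it afterwards. The
formula gives the exact exponent at which sum-of-squares can refute
near-satisfiability of random parity equations on progressions. For every
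$k\ge4$, this takes polynomially fewer equations than in the standard
model.

\subsection{Model and Motivation}

Throughout, $k\ge3$ is fixed and $n$ tends to infinity through the primes.
``With high probability'' (whp) means with probability $1-o(1)$.

\begin{definition}
The hypergraph $\HAP(n,m)$ has vertex set $\Z_n$ and $m$ independent
edges, each uniform among the $n(n-1)$ progressions
$(a,a+d,\ldots,a+(k-1)d)$ with $d\ne0$. A random $k$-AP-XOR instance
places on each edge $e$ an equation $\prod_{v\in e}x_v=\pm1$ in variables
$x_v\in\{\pm1\}$. A random $k$-AP-SAT formula places a clause on each
edge. All signs are independent and uniform.
\end{definition}

Excluding $d=0$ is one of the variants offered in \cite{M17}. It is the
appropriate one here, as an edge with $d=0$ is always monochromatic. A
progression drawn twice counts as two edges. We write $V(F)$ for the set
of vertices covered by a set $F$ of edges.

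With a linear number of edges, AP hypergraphs look locally like standard
ones \cite{Leconte}, so differences have to come from elsewhere. We use
two sources. The first is global: $\Z_n$ has colorings with far fewer
monochromatic progressions than a random coloring. The second appears at
higher densities. The values of $a+bi+cj+dij$ on a $k\times k$ grid form
$2k$ progressions that cover each point twice. This configuration has
four free parameters, although for $k\ge4$ a naive count of equations
leaves it none. To find the expansion we must control every coincidence
of this kind.

\subsection{Result Summary and Some Questions}

A standard random $k$-uniform hypergraph with $rn$ edges is whp not
2-colorable once $r\ge2^{k-1}\ln2$, by the first moment method
\cite{AM}.

\begin{theorem}\label{thm:color}
For every sufficiently large $k$ and $m\le k^{k/250}n$, the hypergraph
$\HAP(n,m)$ is whp 2-colorable.
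\end{theorem}

For the remaining results, define
$$g(\gamma)=\sum_{j\ge0}\max(0,1-j\gamma),\qquad 0<\gamma\le1.$$
This function is continuous and strictly decreasing, and
$g(1/q)=(q+1)/2$ for integers $q\ge1$.

\begin{theorem}\label{thm:exp}
Fix $0<\gamma\le1$ and $\epsilon>0$, and let $m=\lfloor n^{2-\gamma}\rfloor$.
There are constants $\eta,\delta,C>0$ such that whp $\HAP(n,m)$ has the
following properties.
\begin{enumerate}
\item[(a)] One can delete $o(m)$ edges so that every set $F$ of at most
$n^\eta$ remaining edges has $|V(F)|\ge(k-g(\gamma)-\epsilon)|F|$.
\item[(b)] If $k\ge1/\gamma+3/2$, there are $\delta m$ disjoint nonempty
sets $F$, each of at most $C$ edges, with
$|V(F)|\le(k-g(\gamma)+\epsilon)|F|$.
\end{enumerate}
\end{theorem}

In the standard model, the usual union bound gives (a) with $2-\gamma$ in
place of $g(\gamma)$. The two quantities are equal precisely when
$\gamma\ge1/2$.

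Gaussian elimination decides whether parity equations are satisfiable.
The refutation problem we consider is therefore to certify that every
assignment violates some constant fraction of them. For standard random
$k$-XOR, the sum-of-squares (SoS) hierarchy at constant degree needs
$n^{k/2\pm o(1)}$ equations for this task \cite{Gri,Sch,AOW,KMOW}.

\begin{theorem}\label{thm:xor}
Fix $k\ge3$ and $0<\gamma\le1$, and consider random $k$-AP-XOR with
$m=\lfloor n^{2-\gamma}\rfloor$ equations.
\begin{enumerate}
\item[(a)] If $\gamma<1/(k-1)$, then for some $\delta>0$ a polynomial time
algorithm whp certifies that every assignment violates at least $\delta m$
equations. So does SoS of constant degree.
\item[(b)] If $\gamma>1/(k-1)$, then for some $\eta>0$ whp the SoS
relaxation of degree $n^\eta$ for the fraction of satisfied equations has
value $1-o(1)$.
\end{enumerate}
\end{theorem}

A random $k$-AP-SAT formula with $n^2$ clauses is whp refuted by
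inspection, since some progression carries all $2^k$ sign patterns. For
large $k$, SoS cannot do much better.

\begin{theorem}\label{thm:sat}
For $k\ge25$ there is an $\eta>0$ such that whp SoS of degree $n^\eta$
does not refute random $k$-AP-SAT with $m\le n^{2-25/k}$ clauses.
\end{theorem}

These results leave two natural questions.
\begin{enumerate}
\item What is the least $k$ for which the two 2-colorability thresholds
differ? Our argument says nothing about small $k$.
\item What is the exact refutation exponent for $k$-AP-SAT? The same can
be asked for certifying that nearly half the equations of a $k$-AP-XOR
instance must fail.
\end{enumerate}

\section{A Recoloring Argument for Hypergraph 2-Colorability}

\subsection{Problem Statement}

Given a 2-coloring, call a progression \emph{good} if each color appears
on at least two of its terms, and \emph{bad} otherwise. A good edge stays
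bichromatic when any one of its vertices is recolored. We start from a
coloring that is chosen before the hypergraph is drawn.

\begin{lemma}\label{lem:few}
For all sufficiently large $k$, and all primes $n$ sufficiently large in
terms of $k$, there is a 2-coloring of $\Z_n$ in which at most a
$k^{-k/50}$ fraction of the progressions are bad.
\end{lemma}

The proof is in the appendix. A random AP hypergraph may still have
linearly many monochromatic edges under this coloring, so we have to
repair it.

\subsection{Repairing the Coloring}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Let $r=k^{k/250}$, so that at most an $r^{-5}$ fraction of the
progressions are bad. By monotonicity and Poissonization, it suffices to
color the hypergraph in which each progression is present independently
with probability $2r/n$. Whp it has at most $b=\lceil3r^{-4}n\rceil$ bad
edges. Since two terms determine a progression, at most $k^2|X|^2$
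progressions have two terms in a given set $X$.

Start with $F$ equal to the set of bad edges. As long as some unexamined
good progression has two terms in $V(F)$, examine it, and add it to $F$
if it is present. The examinations are independent trials. Until $b$
edges have been added we have $|V(F)|\le2kb$, so at most $4k^4b^2$ trials
are made. That many trials have expected number of successes
$8k^4b^2r/n\le b/2$. Hence whp the process stops with $|F|\le2b$. Every
edge outside $F$ is then good and has at most one vertex in $V(F)$. We
may therefore recolor $V(F)$ freely, and it remains to show that $F$ is
2-colorable.

Suppose not, and let $F'\subseteq F$ be minimal non-2-colorable. For each
$e\in F'$ and $v\in e$, some edge of $F'$ meets $e$ exactly in $v$. To see
this, color $F'\setminus\{e\}$ properly, which leaves $e$ monochromatic,
then flip $v$ and take an edge that has become monochromatic.

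Select each edge of $F'$ with probability $1/4$. Then also select every
edge with fewer than two vertices covered by the first selection. An edge
is of the second kind with probability at most
$(k+1)(3/4)^{k-1}\le1/12$. So there is a set $A$ of $a\le|F'|/3$ edges
such that every other edge of $F'$ has two vertices in $V(A)$. We have
$1\le a\le b$, and there are at least $2a$ other edges. The expected
number of sets of $a$ edges together with $2a$ such further edges is at
most
$$\frac{(2rn)^a}{a!}\cdot\frac{(2rk^4a^2/n)^{2a}}{(2a)!}
\le\left(\frac{2e^3k^8r^3a}{n}\right)^a.$$
For $a\le b$ the base is $O(k^8/r)$, which is below $1/2$, and for fixed
$a$ it tends to zero. The sum over $1\le a\le b$ is therefore $o(1)$.
\end{proof}

\subsection{Remarks on the Result}

Colorings of $\Z_n$ that beat the random count of monochromatic 4-term
progressions by a constant factor were found by Wolf \cite{Wolf} and by
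Lu and Peng \cite{LP}. In \cite{M17} such colorings appear as an obstacle
to the second moment calculation. Theorem~\ref{thm:color} shows that for
large $k$ structured colorings move the threshold itself.

The construction behind Lemma~\ref{lem:few} is due to OpenAI \cite{OAI},
who used it to prove a superexponential lower bound on two-color van der
Waerden numbers. It builds on ideas of Behrend \cite{Beh} and of Fox and
Hunter \cite{FH}. The result of \cite{OAI} concerns one cyclic group whose
order depends on $k$, and a group of large prime order has no such
quotient. In the appendix we carry the construction over to a torus, from
which it can be pulled back to $\Z_n$ for every large prime $n$.

\section{A Genus Argument for Expansion}

\subsection{Problem Statement}

Let $F$ be a nonempty finite family of subsets of $\Z_n$, each with at
least two elements, with repetitions allowed. Write $V(F)$ for their
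union. The \emph{loss} of $F$ is
$$R(F)=\sum_{A\in F}|A|-|V(F)|.$$
Let $U(F)$ be the vector space of functions $V(F)\to\Z_n$ whose
restriction to each $A\in F$ has the form $x\mapsto\alpha_Ax+\beta_A$, and
put $\dim F=\dim U(F)$. The constants and the identity lie in $U(F)$, so
$\dim F\ge2$.

For a family of progressions, $\dim F$ counts the free parameters of the
configuration. With $n^{2-\gamma}$ edges we expect about
$n^{\dim F-\gamma|F|}$ copies of it. These copies can involve a constant
fraction of the edges only if $\dim F\ge2+\gamma(|F|-1)$. Our main tool
bounds the loss under exactly this condition.

\begin{theorem}\label{thm:loss}
Let $0<\gamma\le1$. If $\dim F'\ge2+\gamma(|F'|-1)$ for every nonempty
$F'\subseteq F$, then
$$R(F)\le g(\gamma)(|F|-1).$$
\end{theorem}

\subsection{Adapting Castelnuovo's Argument}

A finite family of nonzero vectors is \emph{connected} if it cannot be
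divided into two nonempty parts whose spans meet only in $0$. We use two
standard facts from matroid theory. Every family divides into connected
components whose ranks add. In a connected family, any two members lie in
a common circuit, that is, a minimal dependent subfamily. We also use the
splitting theorem of Lovitz and Petrov; see Mirandola and Z\'emor
\cite{MZ} for the case of two factors.

\begin{lemma}[\cite{LoPe}]\label{lem:split}
Over any field, suppose that the nonzero tensors
$u_{i,1}\otimes\cdots\otimes u_{i,j}$, $i\in I$, form a connected family.
Let $d_\ell$ be the rank of $\{u_{i,\ell}:i\in I\}$. Then the tensors span
a space of dimension at least $1+\sum_{\ell=1}^j(d_\ell-1)$.
\end{lemma}

We first prove a geometric form of Theorem~\ref{thm:loss}.

\begin{lemma}\label{lem:geo}
Let $0<\gamma\le1$. Let $L_1,\ldots,L_r$ be subspaces, each of dimension at
least two, of a finite-dimensional space over an algebraically closed
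field. Suppose that for every nonempty $I\subseteq\{1,\ldots,r\}$,
\begin{equation}\label{eq:dep}
\sum_{i\in I}\dim L_i-\dim\sum_{i\in I}L_i\le(2-\gamma)(|I|-1).
\end{equation}
Let $X_1,\ldots,X_r$ be finite sets, with a nonzero vector $v_x$ attached
to each $x\in\bigcup_iX_i$. Suppose that for each $i$ the vectors $v_x$,
$x\in X_i$, lie in $L_i$ and are pairwise nonproportional. Then
$$R:=\sum_i|X_i|-\Big|\bigcup_iX_i\Big|\le g(\gamma)(r-1).$$
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to dimension two.} By (\ref{eq:dep}), any two of
the subspaces meet in dimension at most one. Suppose $\dim L_1\ge3$. Choose
$z\in L_1$ outside the span of any two or fewer vectors $v_x$ with
$x\in X_1$, and outside every sum $\sum_{i\in I}L_i$ that does not contain
$L_1$. This excludes only finitely many proper subspaces of $L_1$. In
particular $z\notin L_i$ for $i\ne1$.

Pass to the quotient by $z$. The conditions on the $v_x$ persist, and of
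the $L_i$ only $L_1$ loses a dimension. The left side of (\ref{eq:dep}) is
unchanged unless $1\notin I$ and $L_1\subseteq\sum_{i\in I}L_i$. In that
case it rises by one. But (\ref{eq:dep}) for $I\cup\{1\}$ shows that it
was at most $(2-\gamma)|I|-3$, so (\ref{eq:dep}) still holds. Repeating
this step, we may assume that every $L_i$ has dimension two. Then
(\ref{eq:dep}) reads
\begin{equation}\label{eq:span}
\dim\sum_{i\in I}L_i\ge2+\gamma(|I|-1).
\end{equation}

\emph{Step 2: a generic hyperplane section.} Given a basis $a_i,b_i$ of
$L_i$ and a linear form $h$, put $p_i(h)=h(b_i)a_i-h(a_i)b_i$. A change of
basis only rescales the map $p_i$. Fix an $h$ that is nonzero on every
$L_i$ and gives every subfamily of the $p_i(h)$ its largest possible rank.
Such an $h$ exists, as these are finitely many nonempty Zariski-open
conditions. Choose the bases so that $h(a_i)=0$ and $h(b_i)=1$. Then
$p_i(h)=a_i$.

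Let $\{a_i:i\in C\}$ be a circuit, with span $S$ and relation
$\sum_Cc_ia_i=0$. Let $h'$ be any linear form. The vectors $p_i(h+sh')$,
$i\in C$, have rank at most $|C|-1$ for all scalars $s$, with equality at
$s=0$. By Cramer's rule there are polynomials $c_i(s)$ with $c_i(0)=c_i$
and $\sum_Cc_i(s)p_i(h+sh')=0$. The coefficient of $s$ in this identity
shows that $\sum_Cc_ip_i(h')\in S$, and hence
$$\sum_{i\in C}c_ih'(a_i)\,b_i\in S.$$
As $h'$ varies, $(c_ih'(a_i))_{i\in C}$ ranges over all vectors with sum
zero. Thus $b_i-b_{i'}\in S$ for all $i,i'\in C$.

It follows that if $\{a_i:i\in I\}$ is connected, then $\sum_IL_i$ is
spanned by these vectors and a single $b_i$. So (\ref{eq:span}) gives
\begin{equation}\label{eq:rank}
\operatorname{rank}\{a_i:i\in I\}\ge1+\gamma(|I|-1).
\end{equation}
Adding over components, and using $\gamma\le1$, extends (\ref{eq:rank}) to
every nonempty $I$.

\emph{Step 3: tensor powers.} Let $\rho_j$ be the dimension of the span of
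$a_1^{\otimes j},\ldots,a_r^{\otimes j}$. Equivalently, $\rho_j$ is the
rank of the map that evaluates homogeneous polynomials of degree $j$ at
$a_1,\ldots,a_r$. For $j\ge1$, Lemma~\ref{lem:split} and (\ref{eq:rank})
show that a connected component $I$ of this family of tensors has rank at
least $1+j\gamma(|I|-1)$. Adding over components gives
\begin{equation}\label{eq:rho}
\rho_j\ge1+\min(1,j\gamma)(r-1).
\end{equation}
This also holds for $j=0$, since $\rho_0=1$.

\emph{Step 4: counting polynomials.} Let $A_j$ be the space of tuples
$(P|_{L_1},\ldots,P|_{L_r})$ with $P$ homogeneous of degree $j$.
Multiplication by $h$ maps $A_{j-1}$ injectively into $A_j$, and its image
vanishes at every $a_i$. Hence $\dim A_j\ge\dim A_{j-1}+\rho_j$, and so
$\dim A_J\ge\sum_{j=0}^J\rho_j$.

Take $J\ge\max_i|X_i|$. A form of degree $J$ on $L_i$ can take arbitrary
values at the vectors $v_x$, $x\in X_i$. So among all $r$-tuples of such
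forms, agreement at every shared $x$ imposes $R$ independent linear
conditions. The tuples in $A_J$ satisfy these conditions, so
$\dim A_J\le r(J+1)-R$. By (\ref{eq:rho}),
$$R\le\sum_{j=0}^J(r-\rho_j)\le(r-1)\sum_{j\ge0}\max(0,1-j\gamma).\qedhere$$
\end{proof}

The lemma cannot be applied directly to the members of $F$. A function in
$U(F')$ need not extend to one in $U(F)$, so a subfamily may have fewer
parameters inside $F$ than it has on its own. We handle this by grouping
the members first.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We use induction on $|F|$, the case $|F|=1$ being trivial. Work in the
dual of $U(F)$, with scalars extended to the algebraic closure of $\Z_n$.
Let $v_x$ be evaluation at $x\in V(F)$. These vectors are nonzero and
pairwise nonproportional, because $U(F)$ contains the constants and the
identity. For nonempty $G\subseteq F$, let $L(G)$ be the span of
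$\{v_x:x\in V(G)\}$, and put
$$\sigma(G)=\dim L(G)-2-\gamma(|G|-1).$$
Then $\sigma(G)=0$ when $|G|=1$. Also $\sigma(F)\ge0$, since
$\dim L(F)=\dim F$.

Choose a partition $F_1,\ldots,F_r$ of $F$ that minimizes
$\sum_i\sigma(F_i)$. The partition into singletons is at least as good as
the partition with one part, so we may take $r\ge2$. By minimality,
$\sigma(\bigcup_IF_i)\ge\sum_I\sigma(F_i)$ for every nonempty $I$. This
rearranges to (\ref{eq:dep}) for $L_i=L(F_i)$. Apply Lemma~\ref{lem:geo}
with $X_i=V(F_i)$, and the induction hypothesis to each $F_i$:
\begin{align*}
R(F)&=\sum_iR(F_i)+\Big(\sum_i|V(F_i)|-|V(F)|\Big)\\
&\le g(\gamma)\sum_i(|F_i|-1)+g(\gamma)(r-1)=g(\gamma)(|F|-1).\qedhere
\end{align*}
\end{proof}

\subsection{Applying the Bound to Random Edges}

\begin{lemma}\label{lem:sparse}
Fix $0<\gamma'<\gamma\le1$. Let $m=\lfloor n^{2-\gamma}\rfloor$ and
$\eta=(\gamma-\gamma')/(4k)$, and call a nonempty set of at most $n^\eta$
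edges \emph{small}. Whp in $\HAP(n,m)$:
\begin{enumerate}
\item[(i)] every small set $F$ has $\dim F\ge\gamma'|F|$;
\item[(ii)] only $o(m)$ edges lie in a small set $F$ with
$\dim F<2+\gamma'(|F|-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=\gamma-\gamma'$. The \emph{pattern} of a list of $f$
progressions records which of its $kf$ terms are equal. There are at most
$(kf)^{kf}$ patterns. Every list with the same pattern as $F$ is the image
of $F$ under a function in $U(F)$, so there are at most $n^{\dim F}$ such
lists. For $f\le n^\eta$ and large $n$, the expected number of sets of $f$
edges with dimension at most $D$ is therefore at most
$$(kf)^{kf}\,n^D\,(2n^{-\gamma})^f\le2^{-f}n^{D-\gamma f+\beta f/3}.$$
For $D=\gamma'f$, the sum over $f$ is at most $n^{-2\beta/3}$, which proves
(i). In (ii) we must have $f\ge2$, and for $D=2+\gamma'(f-1)$ the exponent
of $n$ is then at most $2-\gamma-\beta/3$. Multiplying by $f$ and summing,
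the expected number of edges involved is $O(mn^{-\beta/3})$. Markov's
inequality proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
Choose $\gamma'<\gamma$ with $g(\gamma')\le g(\gamma)+\epsilon$, and delete
the edges in Lemma~\ref{lem:sparse}(ii). Theorem~\ref{thm:loss}, with
$\gamma'$, applies to every small set $F$ of remaining edges. It gives
$|V(F)|=k|F|-R(F)\ge(k-g(\gamma'))|F|$.
\end{proof}

\subsection{A Matching Construction}

Our extremal configurations are chains of partial grids. Let $t\ge2$, let
$e_0,\ldots,e_t$ be a basis of $\Z_n^{t+1}$, and put
$E_i=e_i\otimes\Z_n^2$. In the space $E_0\oplus\cdots\oplus E_t$, consider
the points
$$P(i,s,b)=\big((k-1-s)e_{i-1}+se_i\big)\otimes(1,b),
\qquad1\le i\le t,\quad0\le s,b<k.$$
The only coincidences are $P(i,k-1,b)=P(i+1,0,b)$. Varying $b$ alone gives
a \emph{row}, and varying $s$ alone gives a \emph{column}. We call both
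\emph{lines}. Each line is a $k$-term progression spanning a
two-dimensional subspace. Two rows with the same $i$ span
$E_{i-1}\oplus E_i$, and so do two columns.

A \emph{ladder} of width $a$, where $2\le a\le k$, is a set of lines
divided into $t$ \emph{blocks} according to $i$. Each block has the
columns $b=0,\ldots,a-1$ and some of the rows with $1\le s\le k-2$. In
addition, block $1$ may have the row $s=0$, and block $t$ may have the row
$s=k-1$. We call these the \emph{end rows}. A ladder is
\emph{$\gamma$-light} if, for every $u\ge1$, any $u$ consecutive blocks
contain at most $1+2u/\gamma$ lines.

\begin{lemma}\label{lem:ladder}
Let $0<\gamma\le1$. Any $f\ge1$ lines of a $\gamma$-light ladder span a
space of dimension at least $2+\gamma(f-1)$.
\end{lemma}

\begin{proof}
Let $S$ be the span. We may assume that our set includes every line of the
ladder that lies in $S$. Call block $i$ \emph{full} if
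$S\supseteq E_{i-1}\oplus E_i$. From any other block, the set has at most
one row and one column. Divide the set into \emph{pieces}: the maximal
runs of full blocks, and the individual lines from the other blocks. A run
of $u$ full blocks spans $2u+2$ dimensions, so every piece with $f'$ lines
spans at least $2+\gamma(f'-1)$ dimensions.

Order the pieces by block, taking the column before the row within a block
that is not full. We claim that the span of each piece meets the span $S'$
of the earlier pieces in dimension at most one.
\begin{itemize}
\item A column of block $i$ has nonzero projection to $E_i$, while $S'$
does not.
\item A row of block $i$ with $s\ge1$ projects onto $E_i$, while $S'$
projects to dimension at most one. The row $s=0$ is preceded by at most a
column, whose span is different.
\item A run starting at block $i\ge2$ meets $S'$ inside $E_{i-1}$. If $S'$
contained $E_{i-1}$, the set would have a row of block $i-1$ with
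$1\le s\le k-2$. That row and $E_{i-1}$ span $E_{i-2}\oplus E_{i-1}$, so
block $i-1$ would be full, contrary to the maximality of the run.
\end{itemize}
Thus each piece after the first adds at least
$1+\gamma(f'-1)\ge\gamma f'$ dimensions, and the lemma follows.
\end{proof}

A \emph{copy} of a ladder assigns distinct edges to its lines in such a
way that some linear map $\phi:E_0\oplus\cdots\oplus E_t\to\Z_n$ sends
each line to its edge, term by term.

\begin{lemma}\label{lem:pack}
Fix $0<\gamma\le1$ and a $\gamma$-light ladder, and let
$m=\lfloor n^{2-\gamma}\rfloor$. Whp $\HAP(n,m)$ contains $\Omega(m)$
edge-disjoint copies of the ladder.
\end{lemma}

\begin{proof}
We use the standard packing argument for random graphs \cite{JLR}. Let the
ladder have $f$ lines. They span the whole space, and all but an $O(1/n)$
fraction of the maps $\phi$ are nonconstant on every line. So the expected
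number of copies is $\mu=\Theta(n^{2t+2-\gamma f})$.

Let $\Delta\ge\mu$ be the expected number of ordered pairs of copies,
possibly equal, that have a common edge. Fix the first copy, and fix which
lines of the second copy use which edges of the first. If there are
$f'\ge1$ such lines and they span $d'$ dimensions, then at most
$n^{2t+2-d'}$ maps $\phi$ remain for the second copy. Each of its other
lines contributes a factor $O(n^{-\gamma})$. By Lemma~\ref{lem:ladder},
$\gamma f'-d'\le\gamma-2$, so $\Delta=O(\mu^2/m)$.

Keep each copy with probability $\mu/(2\Delta)$, and discard those that
share an edge with another kept copy. In expectation, at least
$\mu^2/(4\Delta)=\Omega(m)$ copies survive. Changing one edge changes the
maximum number of edge-disjoint copies by at most one, so the bounded
differences inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(b)]
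Take width $a=\lfloor1/\gamma\rfloor+1$ and no end rows. Give block $i$ a
total of $\ell_i=\lfloor2i/\gamma\rfloor-\lfloor2(i-1)/\gamma\rfloor$
lines. This requires $0\le\ell_i-a\le k-2$. We have $2a-2\le\ell_i\le2a$,
which suffices when $a\le k-2$. The assumption $2/\gamma\le2k-3$ leaves
only the case $a=k-1$, and there it gives $\ell_i-a\le k-2$.

This ladder is $\gamma$-light and has $f=\lfloor2t/\gamma\rfloor$ lines.
Each of its $f-at$ rows meets $a$ columns, and consecutive blocks share
$a$ points. So every copy has loss at least $a(f-at)+a(t-1)$. As
$t\to\infty$, the ratio of this quantity to $f$ tends to
$a-\gamma a(a-1)/2=g(\gamma)$. Take $t$ large and apply
Lemma~\ref{lem:pack}.
\end{proof}

\subsection{Remarks on the Result}

Some deletion is necessary in Theorem~\ref{thm:exp}(a). For $\gamma<1$,
there are about $n^{2-2\gamma}$ pairs of identical edges.

Cutting by a hyperplane and summing the Hilbert function of the section,
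as in Step 4, is Castelnuovo's method for bounding the genus of a curve
\cite[Chapter III]{ACGH}. His bound is for irreducible curves, and it
relies on the points of the section being in general position. Our curves
are unions of lines, and the condition supplied by the first moment
replaces general position. Step 2 is a case of Lov\'asz's description of
generic hyperplane sections \cite{Lov}. Koll\'ar \cite{Kol} has used the
genus of a union of lines to bound incidences in three dimensions.

\section{Refutation Arguments for $k$-AP-XOR and $k$-AP-SAT}

\subsection{Problem Statement}

A \emph{pseudo-expectation} of degree $d$ is a linear functional $\pE$ on
the polynomials of degree at most $d$ on $\{\pm1\}^n$, such that $\pE1=1$
and $\pE P^2\ge0$ whenever $\deg P\le d/2$. It \emph{satisfies} a
constraint $Q=0$ if $\pE PQ=0$ whenever $\deg P+\deg Q\le d$. The SoS
relaxation of degree $d$ optimizes over pseudo-expectations. It refutes a
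system of constraints if no pseudo-expectation satisfies them all.

We use the lower bound of Grigoriev and Schoenebeck, in its usual form in
terms of expansion.

\begin{lemma}[\cite{Gri,Sch}]\label{lem:sos}
Fix $c>0$ and $k$, and let $s$ be large. Consider parity equations with at
most $k$ variables each. Suppose that in every set of $f\le s$ equations,
at least $cf$ variables occur an odd number of times. Then a
pseudo-expectation of degree $\Omega(s)$ satisfies all the equations.
\end{lemma}

To apply it, note that a vertex lying in $j\ge2$ members of a family $F$
contributes $j-1\ge j/2$ to $R(F)$. So the shared vertices account for at
most $2R(F)$ incidences in total.

\subsection{Parity Equations}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
For (b), choose $1/(k-1)<\gamma'<\gamma$, so that $g(\gamma')<k/2$. Delete
the edges in Lemma~\ref{lem:sparse}(ii). By Theorem~\ref{thm:loss}, in any
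small set $F$ of remaining edges, the number of vertices covered exactly
once is at least
$$k|F|-2R(F)\ge(k-2g(\gamma'))|F|.$$
Lemma~\ref{lem:sos} gives a pseudo-expectation of degree $n^{\Omega(1)}$
that satisfies the remaining $(1-o(1))m$ equations. Each deleted equation
contributes a nonnegative amount to the objective, since its indicator is
a square.

For (a), take the ladder of width $k$ with all permitted rows, including
both end rows. Each of its points lies on exactly two lines. A run of
$u<t$ blocks has at most $(2k-2)u+1$ lines, and the whole ladder has
$C=(2k-2)t+2$ lines. Since $2/\gamma>2k-2$, the ladder is $\gamma$-light
for a large constant $t$. By Lemma~\ref{lem:pack}, whp there are
$\Omega(m)$ edge-disjoint copies.

In each copy every variable occurs an even number of times. So the
equations of a copy are inconsistent if the product of their signs is
$-1$. This happens with probability $1/2$, independently for the disjoint
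copies. Hence whp there are $\Omega(m)$ disjoint inconsistent sets of $C$
equations.

The algorithm enumerates all sets of $C$ equations and greedily builds a
maximal disjoint family of inconsistent ones. This family has at least a
$1/C$ fraction of the largest possible size, and every assignment violates
an equation in each of its sets. For each set, this last fact is an
inequality in at most $kC$ Boolean variables, so it has an SoS proof of
degree at most $2kC$.
\end{proof}

\subsection{Clauses}

For $k$-AP-SAT we must satisfy every clause, so we cannot delete the
overlapping edges. We group them instead.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
By monotonicity, assume $m=\lfloor n^{2-25/k}\rfloor$. Apply
Lemma~\ref{lem:sparse}(i) with $\gamma=25/k$ and $\gamma'=24/k$, and let
$\eta$ be as in that lemma. Call a small set $F$ \emph{rigid} if
$\dim F=2$, which means that every function in $U(F)$ is affine on all of
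$V(F)$. Single edges are rigid, and by (i) rigid sets have at most $k/12$
edges. Two rigid sets with a common edge have a rigid union. So the
maximal rigid sets, which we call \emph{clusters}, partition the edges.

Within each cluster, choose a subset of the vertices of each edge so that
the symmetric difference of any nonempty collection of the chosen subsets
has more than $k/4$ elements. Such a choice exists. With uniformly random
subsets, a given symmetric difference is uniform on any one participating
edge, so it is too small with probability at most $e^{-k/8}$, and
$2^{k/12}e^{-k/8}<1$. Replace each clause by the equation stating that an
odd number of its chosen literals are true. The indicator that the clause
fails is a multiple of the indicator that the equation fails. So it
suffices to find a pseudo-expectation satisfying these equations.

Consider the vertex sets of $r$ clusters, where $2\le r\le12n^\eta/k$. This
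family has the same dimension $D$ as the union of the clusters. We have
$D\ge3$ by maximality and $D\ge24r/k$ by (i). Hence $D-2\ge D/3\ge8r/k$.
By Theorem~\ref{thm:loss}, the loss of the family is at most
$g(8/k)r\le(1+k/16)r$. This bound is trivial for $r=1$.

A set of $f\le12n^\eta/k$ equations meets $r$ clusters, where
$12f/k\le r\le f$. The number of variables that occur in it an odd number
of times is at least
$$rk/4-2(1+k/16)r\ge r\ge12f/k.$$
Lemma~\ref{lem:sos} now gives a pseudo-expectation of degree
$n^{\Omega(1)}$.
\end{proof}

\subsection{Remarks on the Result}

Both lower bounds depend only on the hypergraph, so they hold for every
choice of signs. They are lower bounds for SoS, and we claim nothing about
other algorithms. The use of many inconsistent even covers as a
certificate comes from Feige, Kim, and Ofek \cite{FKO}. What the
progressions add is that even covers of constant size become plentiful
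just above $n^{2-1/(k-1)}$ edges.

\section{Conclusion}

Random AP hypergraphs match standard ones for many hashing problems, but
they differ in colorability, expansion, and refutation. For large $k$ they
stay 2-colorable far beyond the standard threshold. A general principle
equating the two models must therefore exclude 2-colorability, even with a
linear number of edges. At polynomial densities their expansion is
governed by the function $g$, and the equation $g(\gamma)=k/2$ locates the
SoS refutation exponent for parity equations.

It would be interesting to find the expansion when $\gamma<1/(k-1)$, where
we expect vertices lying on many progressions to matter. One could also
replace progressions by the values of polynomials of higher degree. The
lines in our argument would then become rational normal curves.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{AM} D. Achlioptas and C. Moore. Random $k$-SAT: two moments suffice to cross a sharp threshold. \emph{SIAM J. Comput.}, 2006.
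\bibitem{AOW} S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. \emph{FOCS}, 2015.
\bibitem{ACGH} E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris. \emph{Geometry of Algebraic Curves, Volume I}. Springer, 1985.
\bibitem{Beh} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci.}, 1946.
\bibitem{FKO} U. Feige, J. H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. \emph{FOCS}, 2006.
\bibitem{FH} J. Fox and Z. Hunter. Three-color van der Waerden numbers grow super-exponentially. arXiv:2606.02541, 2026.
\bibitem{Gri} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.
\bibitem{JLR} S. Janson, T. \L uczak, and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{KM} A. Kirsch and M. Mitzenmacher. Less hashing, same performance: building a better Bloom filter. \emph{Random Structures Algorithms}, 2008.
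\bibitem{Kol} J. Koll\'ar. Szemer\'edi--Trotter-type theorems in dimension 3. \emph{Adv. Math.}, 2015.
\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{Leconte} M. Leconte. Double hashing thresholds via local weak convergence. \emph{Allerton}, 2013.
\bibitem{Lov} L. Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.
\bibitem{LoPe} B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma}, 2023.
\bibitem{LP} L. Lu and X. Peng. Monochromatic 4-term arithmetic progressions in 2-colorings of $\Z_n$. \emph{J. Combin. Theory Ser. A}, 2012.
\bibitem{MZ} D. Mirandola and G. Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{M14} M. Mitzenmacher. Balanced allocations and double hashing. \emph{SPAA}, 2014.
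\bibitem{M17} M. Mitzenmacher. Arithmetic progression hypergraphs: examining the second moment method. arXiv:1712.01781, 2017.
\bibitem{MPW} M. Mitzenmacher, K. Panagiotou, and S. Walzer. Load thresholds for cuckoo hashing with double hashing. \emph{SWAT}, 2018.
\bibitem{OAI} OpenAI. Quantitative superexponential bounds for van der Waerden numbers. Preprint, github.com/openai/math, 2026.
\bibitem{Sch} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{Wolf} J. Wolf. The minimum number of monochromatic 4-term progressions in $\Z_p$. \emph{J. Comb.}, 2010.
\end{thebibliography}}

\section*{Appendix}

We prove Lemma~\ref{lem:few}. The two meshes, the use of the local lemma,
and the rare flips indexed by a squared norm all follow \cite{OAI}. We may
discard a small fraction of the progressions, which shortens the argument.
Asymptotic notation here refers to $k\to\infty$.

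\begin{proof}[Proof of Lemma~\ref{lem:few}]
Set
$$D=\lceil k^{1/4}\rceil,\quad h_0=\lceil D\log^2k\rceil,\quad
M=\lceil k^{0.6}\rceil,\quad\lambda=h_0!,\quad s=\frac1{2k\lambda},\quad
p=k^{-1/5},\quad Q=e^{k^{0.78}}.$$
We first color the torus $[0,1)^D$. A progression there is a sequence
$x_j=a+jd\bmod1$, $0\le j<k$, and we measure sets of progressions by
taking $a$ and $d$ uniform. Write $y(x)=\lambda x\bmod1\in[0,1)^D$ and
$y_j=y(x_j)$.

\medskip\noindent\emph{Cells.}
The first mesh cuts $[0,1)$ into half-open intervals of length $s$. The
second has two \emph{end intervals} of length $k^{-k}$, and each of its
other intervals has length at most $1/k$ times its distance from
$\{0,1\}$. Geometric spacing achieves this with at most $k^3$ intervals,
all of length at most $1/(2k)$. The \emph{cell} of $x$ records the
first-mesh interval of each coordinate of $x$, and the second-mesh
interval of each coordinate of $y(x)$.

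We use the fact that $N$ hyperplanes in $\R^e$, for fixed $e$, produce
$O(N^e)$ sign patterns. For a mesh with $B$ intervals, the sequence of
intervals visited by $\alpha+j\beta\bmod1$, $0\le j<k$, is determined by
the position of $(\alpha,\beta)\in[0,1)^2$ relative to $O(k^2B)$ lines.
Multiplying over the coordinates, progressions have at most
\begin{equation}\label{eq:words}
\exp\big(O(D\log(k\lambda))\big)=\exp\big(k^{1/2+o(1)}\big)
\end{equation}
different cell sequences. The second-mesh part of the sequence has only
$k^{O(D)}$ possibilities.

\medskip\noindent\emph{A base coloring.}
The \emph{period} of a progression is the least $h\ge1$ such that every
coordinate of $hd$ is at distance less than $s$ from an integer. Terms
fewer than $h$ steps apart lie in different cells. A \emph{long test} is a
set of $M$ distinct cells visited by $M$ consecutive terms of a
progression. A \emph{short test} is the set of cells visited by $h$
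consecutive terms of a progression of period $h$, where $h_0<h<M$.

The number of long tests is bounded by (\ref{eq:words}). We claim that a
given cell lies in only $k^{O(D)}$ short tests. Fix $h$ and the position
at which the cell is visited. In coordinate $i$, the step is $(b_i+u_i)/h$
modulo $1$, with $b_i\in\{0,\ldots,h-1\}$ and $|u_i|<s$. Once $b_i$ is
fixed, this coordinate of each of the $h$ terms is confined to a known arc
of length $3s$. So $O(h)$ lines in two parameters determine the first-mesh
intervals. This gives $O(h^3)$ possibilities per coordinate. Together with
the count for the second mesh, it proves the claim.

Give each cell a uniformly random \emph{base color}. A test of size $\ell$
\emph{fails} if some color occurs on fewer than $\ell/3$ of its cells,
which has probability at most $2e^{-\ell/18}$. The failure probabilities
of the tests containing a given cell sum to at most
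$$\exp\big(k^{1/2+o(1)}-M/18\big)+k^{O(D)}e^{-h_0/18}\le\frac1{8k}.$$
So the failure probabilities of the tests meeting a given test sum to at
most $1/8$. The Lov\'asz local lemma, with each weight equal to twice the
failure probability, gives a base coloring in which no test fails. Fix
such a coloring.

\medskip\noindent\emph{Two kinds of progressions.}
Discard a progression if some coordinate of some $y_j$ lies in an end
interval. Also discard it if, for some $1\le j<k$, the point $j\lambda d$
is within Euclidean distance $kQ^{-1/2}$ of $\Z^D$. The discarded measure
is at most
$$2kD\,k^{-k}+k(2kQ^{-1/2})^D\le k^{-k/2}.$$
We claim that every remaining progression is either \emph{balanced},
meaning that each base color occurs on at least $k/4$ terms, or
\emph{straight}, meaning that $y_j=y_0+jv$ in $\R^D$ for some $v$ and all
$j$.

If the period $h$ exceeds $h_0$, cut the progression into runs of
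$\min(h,M)$ terms, with fewer than $M$ terms left over. Each run gives a
test, so each base color occurs at least $(k-M)/3\ge k/4$ times.

If $h\le h_0$, then $h$ divides $\lambda$, so $\lambda d\equiv v\pmod1$
with $\|v\|_\infty<1/(2k)$. The progression is straight unless $y_0+jv$
leaves $[0,1)$ in some coordinate $i$. In that case, coordinate $i$ of
every $y_j$ is within $(k-1)|v_i|$ of $\{0,1\}$, so it lies in an interval
shorter than $|v_i|$. These $k$ coordinates are at least $|v_i|$ apart
from each other. So all $k$ cells are distinct, and the long tests show
that the progression is balanced. This proves the claim.

\medskip\noindent\emph{Keys.}
The \emph{key} of $x$ is its cell together with
$\lfloor Q\|y(x)\|_2^2\rfloor$. A remaining progression visits each key at
most twice. Indeed, suppose that the terms $j_1<j_2<j_3$ share a cell.
Then
$$(j_3-j_2)(y_{j_2}-y_{j_1})-(j_2-j_1)(y_{j_3}-y_{j_2})$$
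is an integer vector with entries of absolute value less than one, so it
is zero. Thus $y_j=y'+ju$ at these three indices, for some $y',u\in\R^D$.
Since the progression was not discarded, $\|u\|_2\ge Q^{-1/2}$. The value
$Q\|y_{j_2}\|_2^2$ lies below a weighted average of $Q\|y_{j_1}\|_2^2$ and
$Q\|y_{j_3}\|_2^2$ by $Q\|u\|_2^2(j_2-j_1)(j_3-j_2)\ge1$. So the three
values cannot all have the same integer part.

\medskip\noindent\emph{Flips.}
Each key inherits the base color of its cell. Flip the color of each key
independently with probability $p$, and give each point the resulting
color of its key.

Along a straight progression, $Q\|y_j\|_2^2$ is a quadratic in $j$. Its
integer parts are determined by the position of the three coefficients
relative to $O(kQD)$ planes. With (\ref{eq:words}), straight progressions
therefore have $\exp(O(k^{0.78}))$ key sequences. A remaining progression
has at least $k/2$ distinct keys, and each key takes either color with
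probability at least $p$. So the progression is bad with probability at
most $2k(1-p)^{k/2-1}=\exp(-\Omega(k^{0.8}))$. With probability $1-o(1)$,
no remaining straight progression is bad.

A remaining balanced progression has at least $k/8$ distinct keys of each
base color. For it to be bad, all but at most one of the keys of some base
color must flip. This has probability at most
$2kp^{k/8-1}=k^{-k/40+O(1)}$. By Markov's inequality, with probability at
least $1/2$ the measure of such bad progressions is at most twice this
bound. Hence there is a coloring $\chi$ of the torus in which the bad
progressions have total measure at most $k^{-k/45}$.

\medskip\noindent\emph{Passing to $\Z_n$.}
Choose $\theta_0,\theta_1\in\{0,\ldots,n-1\}^D$ independently and
uniformly, and give $z\in\Z_n$ the color
$\chi((\theta_0+z\theta_1)/n\bmod1)$. Since $n$ is prime, each progression
in $\Z_n$ with nonzero difference maps to a pair $(a,d)$ that is uniform
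on the grid of spacing $1/n$ in $[0,1)^{2D}$. The set of bad pairs does
not depend on $n$ and is described by finitely many polynomial
inequalities. So the fraction of grid points in it tends to its measure as
$n\to\infty$. For large $n$, the expected fraction of bad progressions in
$\Z_n$ is therefore at most $k^{-k/50}$, and some choice of
$\theta_0,\theta_1$ achieves this bound.
\end{proof}

\end{document}
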